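\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\vphi}{\varphi}
\newcommand{\entails}{\models^{\oplus}_{\calC(t)}}
\DeclareMathOperator{\Tie}{Tie}
\DeclareMathOperator{\med}{med}

\title{Faster Preference Inference for Hierarchical Models\\
with Small Levels and a Strictly Monotonic Operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical preference model sorts criteria into levels of importance,
combines the costs within a level by an operation $\oplus$, and compares
alternatives lexicographically. Wilson, George and O'Sullivan proved that
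inference over models with at most $t$ criteria per level is coNP-complete for
every $t\ge2$. We refine this result in terms of the number $n$ of criteria and
the number $m$ of preference statements. For fixed $t$ and any strictly
monotonic operation, such as addition, we solve the problem deterministically in
time $2^{O(n)}(\log(2+m/n))^{(1-1/t)n}$, up to a polynomial factor. With
polynomially many statements this is $2^{O(n\log\log n)}$, whereas there are
$2^{\Theta(n\log n)}$ models. For fixed $t\ge2$ and
$2n\log n\le m\le2^{n/\log n}$, the same expression gives, within a factor
$2^{O(n)}$, the worst-case size of the smallest deterministic automaton that
recognises the models of the input level by level. For every operation that is
not strictly monotonic, that size is instead $n^{(1-1/t)n}$, within such a
factor. We also strengthen the hardness reduction: for fixed $t\ge2$, a 3-SAT
instance with $r$ variables can be encoded with $O(r/\log\log r)$ criteria, and
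with $O(r/\log r)$ if the operation is not strictly monotonic.
\end{abstract}

\section{Introduction}

A system that helps a user to choose between alternatives usually sees only a
few of the comparisons that the user could make. \emph{Preference inference}
fills in others. One fixes a class of candidate preference models, and accepts a
new comparison when it holds in all the candidates that agree with the observed
ones. The choice of class determines both how much can be inferred and how
expensive the inference is.

This paper concerns the hierarchical models of Wilson, George and
O'Sullivan~\cite{WGO}. Such a model arranges some of the $n$ criteria in a
sequence of disjoint levels, each with at most $t$ members. Costs within a level
are combined by an operation $\oplus$, and the first level that separates two
alternatives decides between them. The main theorem of~\cite{WGO} says that
inference is polynomial when $t=1$, or when the possible levels are the classes
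of a given equivalence relation, and coNP-complete for each $t\ge2$, even with
only non-strict statements.

Later work has addressed the hard case in two ways. George, Wilson and
O'Sullivan~\cite{GWO} gave an integer programming formulation and two
backtracking algorithms, which they compared experimentally. They observed that
\emph{strict} monotonicity of $\oplus$ justifies rules for pruning the search.
George and Ozaki~\cite{GO} showed that, with addition and no bound on the size
of levels, consistency is NP-complete already for three statements. We know of
no earlier algorithm with a worst-case guarantee of $n^{o(n)}$, even for $t=2$,
addition and $n^2$ statements. The usual dynamic programming over subsets does
not apply, because the effect of the first few levels depends on how their
criteria are grouped, and not just on which criteria they use.

We show that, for a strictly monotonic operation, most of this grouping
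information is irrelevant. What matters is the set of statements that the levels
chosen so far leave tied. For fixed $t$ and $m$ statements, only
$2^{O(n)}(\log(2+m/n))^{(1-1/t)n}$ such sets can arise without some statement
being contradicted, whatever the cost values are. This gives an algorithm with
that running time, up to a polynomial factor. For fixed $t\ge2$ and
$2n\log n\le m\le2^{n/\log n}$, we show that the count is tight within a factor
$2^{O(n)}$, and that for \emph{every} other operation the logarithm must be
replaced by $n$. The same constructions strengthen the reduction
of~\cite{WGO}, which uses $(t+1)r+1$ criteria for $r$ propositional variables:
for fixed $t$, sublinearly many criteria suffice.

All the results are unconditional. The lower bounds concern the number of
situations that a level-by-level representation of the models has to
distinguish. They are not lower bounds on the time of arbitrary algorithms.

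Section~\ref{sec:logic} recalls the logic and states the results.
Section~\ref{sec:lower} gives the reductions and the lower bounds.
Section~\ref{sec:upper} gives the algorithm and its analysis.
Section~\ref{sec:discussion} discusses what remains open.

\section{The Preference Logic and the Main Results}
\label{sec:logic}

The logic is that of~\cite{WGO}. Logarithms are to base $2$.

\paragraph{HCLP structures:}
A structure $\langle\calA,\oplus,\calC\rangle$ has a finite set $\calA$ of
alternatives and a finite set $\calC$ of \emph{evaluations} (the criteria),
which map $\calA$ to the non-negative rationals $\mathbb{Q}^+$. The operation
$\oplus$ on $\mathbb{Q}^+$ is always assumed to be associative, commutative,
monotonic and computable in linear time, and to have identity $0$. In particular
$x\oplus y\ge\max(x,y)$. It is \emph{strictly monotonic} if $x<y$ implies
$x\oplus z<y\oplus z$ for all $z$. Addition and $x+y+xy$ are strictly monotonic,
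and $\max$ is not.

\paragraph{HCLP models:}
A model is a possibly empty sequence $H$ of disjoint non-empty subsets of
$\calC$, its \emph{levels}. Their union is written $\sigma(H)$. The class
$\calC(t)$ consists of the models in which no level has more than $t$ elements.

\paragraph{Statements and satisfaction:}
A statement $\vphi$ is either \emph{non-strict}, $\alpha_\vphi\le\beta_\vphi$,
or \emph{strict}, $\alpha_\vphi<\beta_\vphi$, where
$\alpha_\vphi,\beta_\vphi\in\calA$. A set $L\subseteq\calC$ \emph{supports}
$\vphi$ if
\[
 \bigoplus_{c\in L}c(\alpha_\vphi)<\bigoplus_{c\in L}c(\beta_\vphi).
\]
It \emph{opposes} $\vphi$ if the reverse strict inequality holds, and otherwise
it is \emph{indifferent} to $\vphi$. A model satisfies $\vphi$ if its first level
not indifferent to $\vphi$ supports $\vphi$, or if there is no such level and
$\vphi$ is non-strict.

\paragraph{Deduction and consistency:}
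We write $\Gamma\entails\vphi$ if each model in $\calC(t)$ that satisfies all of
$\Gamma$ satisfies $\vphi$. \textsc{HCLP-Deduction} is the problem of deciding
this, given $\Gamma$, $\vphi$ and the table of values of $\calC$. The statements
$\alpha\le\beta$ and $\beta<\alpha$ are each other's negations. So
$\Gamma\entails\vphi$ holds exactly when $\Gamma\cup\{\neg\vphi\}$ is
\emph{inconsistent}, that is, has no model in $\calC(t)$.

\paragraph{Parameters:}
Throughout, $n=|\calC|$, and $m$ is an upper bound on the number of statements,
counting the query if there is one. We put
\[
 \theta=1-\frac1t,\qquad \lambda=\lceil\log(2+m/n)\rceil .
\]

\begin{theorem}\label{th:main}
Fix an operation $\oplus$.
\begin{itemize}
\item[(i)] If $\oplus$ is strictly monotonic, then \textsc{HCLP-Deduction} for
$\entails$ can be solved deterministically in time
\[
 2^{15n}\,(t^4\lambda)^{\theta n}
\]
times a polynomial in the input length. Here $t\ge2$ may be part of the input.
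\item[(ii)] For each fixed $t\ge2$ there is a polynomial-time many-one reduction
from the complement of 3-SAT to \textsc{HCLP-Deduction} for $\entails$ that uses
only non-strict statements, and maps instances with $r$ variables to instances
with $O(r/\log\log r)$ evaluations. If $\oplus$ is not strictly monotonic, then
$O(r/\log r)$ evaluations suffice.
\end{itemize}
\end{theorem}

Suppose that $m$ is polynomial in $n$. The bound in (i) is then at most
$2^{\theta n\log\log n+O(n)}$ for fixed $t$, and it remains
$2^{O(n\log\log n)}$ for $t$ polylogarithmic in $n$.

\paragraph{The index of a set of statements:}
A \emph{completion} of $H\in\calC(t)$ is a sequence of levels that, appended to
$H$, yields a model of $\Gamma$ in $\calC(t)$. The \emph{index} of $\Gamma$ is
the number of different sets of completions as $H$ ranges over $\calC(t)$. By
the Myhill--Nerode theorem this is, up to one rejecting state, the number of
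states of the smallest deterministic automaton that reads a sequence of levels
and accepts exactly the models of $\Gamma$ in $\calC(t)$. Let $I^\oplus_t(n,m)$
be the largest index of a set of at most $m$ statements over $n$ evaluations.

\begin{theorem}\label{th:index}
Fix $\oplus$ and $t\ge2$. Uniformly for $2n\log n\le m\le2^{n/\log n}$,
\[
 \log I^\oplus_t(n,m)=
 \begin{cases}
  \theta n\log\lambda\pm O(n)&\text{if $\oplus$ is strictly monotonic,}\\
  \theta n\log n\pm O(n)&\text{otherwise.}
 \end{cases}
\]
The lower bounds use only non-strict statements.
\end{theorem}

\subsubsection*{Example}

Take two alternatives and four evaluations, with the following values.
\[
\begin{array}{c|cccc}
 &a_1&a_2&b_1&b_2\\ \hline
 \alpha&1&1&0&0\\
 \beta&1&0&0&1
\end{array}
\]
Let $H=(\{a_1,b_1\},\{a_2,b_2\})$ and $H'=(\{a_1,b_2\},\{a_2,b_1\})$. With
addition, both models satisfy $\alpha\le\beta$, and they use the same
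evaluations. However, $H'$ settles the comparison at its first level, while $H$
leaves it tied. In a larger structure a later level could reverse the comparison
after $H$, but not after $H'$.

With $\max$, the value of $a_1$ hides the contribution of $b_2$. The first level
of $H'$ becomes indifferent, and $H'$ violates $\alpha\le\beta$. This hiding is
responsible for the second case of Theorem~\ref{th:index}.

\section{Proving Hardness and the Lower Bounds for $t\ge2$}
\label{sec:lower}

In this section $\oplus$ and $t\ge2$ are fixed. The reduction in~\cite{WGO}
stores a truth value in the presence or absence of an evaluation. We store
information in the order of the evaluations, which gives many bits per
evaluation. Packing groups of variables into permutations is a known technique;
see~\cite{LMS,Cygan}. The work here lies in reading the permutations with
preference statements.

We define a statement $\alpha\le\beta$ on two new alternatives by giving each
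evaluation $c$ a \emph{left value} $c(\alpha)$ and a \emph{right value}
$c(\beta)$. Unspecified values are $0$. To keep the evaluations distinct as
functions, add for each one an alternative, occurring in no statement, on which
it takes value $1$ and the others take value $0$.

\paragraph{Modules and tests:}
A \emph{module} of length $s$ has $ts$ evaluations: \emph{anchors}
$a_1,\dots,a_s$, and $t-1$ \emph{pools} of $s$ evaluations each. An
\emph{arrangement} of the module orders each pool. We regard it as a sequence of
$s$ levels, the $i$th consisting of $a_i$ and the $i$th element of every pool.
There are $(s!)^{t-1}$ arrangements.

A \emph{test} is a choice of left and right values on a module such that, in
every arrangement, the first level that is not indifferent is supporting, if
there is one. The test is \emph{silent} on an arrangement if all the levels are
indifferent.

\begin{lemma}\label{le:tests}
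Consider a module, one of its pools $Q$, and a set $Z\subseteq Q$.
\begin{itemize}
\item[(a)] There is a test that is silent exactly when the first $|Z|$ elements
of $Q$ form the set $Z$.
\item[(b)] If $\oplus$ is strictly monotonic, then for each arrangement $\pi$
there is a test that is silent on $\pi$ and on no other arrangement.
\item[(c)] If $\oplus$ is not strictly monotonic, then for each $i$ there is a
test that is silent exactly when the $i$th element of $Q$ belongs to $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Give left value $1$ to the anchors $a_i$ with $i>|Z|$, and right value $1$
to the elements of $Q-Z$. If some of the first $|Z|$ levels contain elements of
$Q-Z$, then the earliest of these is supporting and the levels before it are
indifferent. Otherwise the first $|Z|$ levels compare $0$ with $0$, and the rest
compare $1$ with $1$.

(b) Let $\langle k\rangle$ be the $\oplus$-combination of $k$ ones. It is
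strictly increasing in $k$. Give $a_i$ left value $\langle(t-1)i\rangle$, and
give right value $\langle i\rangle$ to each pool element that has position $i$
in $\pi$. All the levels of $\pi$ are indifferent. Suppose that another
arrangement first differs from $\pi$ at level $i$. The pool elements in its
$i$th level have positions at least $i$ in $\pi$, and one of them has a larger
position. That level is therefore supporting.

(c) By monotonicity there are $u<v$ and $w$ with $u\oplus w=v\oplus w$. Give
every element of $Q$ left value $u$. Give it right value $u$ if it lies in $Z$,
and $v$ otherwise. Give every anchor except $a_i$ left and right value $w$. All
levels other than the $i$th are indifferent. The $i$th is indifferent if its
element of $Q$ lies in $Z$, and supporting otherwise.
\end{proof}

\paragraph{From tests to deduction:}
Take $g$ disjoint modules of length $s$, in a fixed order. A
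\emph{configuration} chooses an arrangement of each module, and we identify it
with the concatenation of these arrangements. A \emph{nogood} is a set of tests
on distinct modules. A configuration \emph{avoids} the nogood if at least one of
its tests is not silent.

Given a collection of nogoods, let $\calC$ consist of the modules and one
further evaluation $c^*$. In the query $\vphi^*$, give $c^*$ left value $1$.
Let $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$, defined as follows.
\begin{itemize}
\item For each module and each of its pools, give left value $1$ to the module's
anchors and right value $1$ to the elements of the pool. Put the resulting
statement $\alpha\le\beta$ and its converse $\beta\le\alpha$ in $\Gamma_1$.
\item List the anchors in order, module by module, as $e_1,\dots,e_{gs}$, and
let $e_{gs+1}=c^*$. For each $h\le gs$, put in $\Gamma_2$ the statement in which
$e_{h+1}$ has left value $1$ and $e_h$ has right value $1$.
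\item For each nogood, put in $\Gamma_3$ the statement that takes the values of
its tests on their modules, and in which $c^*$ has left value $1$.
\end{itemize}
The use of $c^*$, and of converse statements to fill a level to capacity, comes
from~\cite{WGO}.

\begin{lemma}\label{le:nogoods}
$\Gamma\entails\vphi^*$ fails if and only if some configuration avoids every
nogood.
\end{lemma}

\begin{proof}
A model violates $\vphi^*$ exactly when it contains $c^*$. Let $H\in\calC(t)$
contain $c^*$ and satisfy $\Gamma_1\cup\Gamma_2$. Every level of $H$ is
indifferent to the statements of $\Gamma_1$, and a combination of values is $0$
only if all the values are $0$. So a level that meets a module meets its set of
anchors and all its $t-1$ pools. As the level has at most $t$ elements, it
consists of exactly one element from each of these sets. In particular,
$\{c^*\}$ is a level, and no level contains both $e_h$ and $e_{h+1}$. By
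$\Gamma_2$, if $e_{h+1}$ appears then $e_h$ appears earlier. Hence $H$ is a
configuration followed by $\{c^*\}$.

Conversely, each model of this form satisfies $\Gamma_1\cup\Gamma_2$. Consider
the statement of a nogood in such a model. If one of the tests is not silent,
the first level that is not indifferent supports the statement. If all of them
are silent, that level is $\{c^*\}$, which opposes it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Take a 3-SAT instance with $r$ variables, where we may assume that $r$ is large.
By Lemma~\ref{le:nogoods} it suffices to construct modules and nogoods such that
the nogoods can all be avoided exactly when the instance is satisfiable.

Suppose first that $\oplus$ is strictly monotonic. Let $s$ be the largest
integer with $(s!)^{t-1}\le r$, and let $\ell=\lfloor(t-1)\log s!\rfloor$. Then
$s=\Theta(\log r/\log\log r)$ and $\ell=\Theta(s\log\log r)$. Split the
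variables into $g=\lceil r/\ell\rceil$ groups of at most $\ell$. For each group
take a module of length $s$, and a surjection from its arrangements onto the
truth assignments of the group. A clause involves at most three modules. For
each choice of their arrangements that falsifies the clause, form a nogood from
the corresponding tests of Lemma~\ref{le:tests}(b). A configuration avoids all
the nogoods exactly when its assignment satisfies every clause. There are at
most $r^3$ nogoods per clause. Each value is obtained by $O(\log r)$
applications of a linear-time operation, and so is computable in polynomial
time. The number of evaluations is $gts+1=O(r/\log\log r)$.

Now suppose that $\oplus$ is not strictly monotonic. Let $p$ be the least prime
with $p\lfloor p/2\rfloor\lfloor\log p\rfloor\ge r$. Bertrand's postulate gives
$p^2=O(r/\log r)$. Take a module of length $p^2$, and identify one of its pools
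with the plane $\mathbb{F}_p^2$. Split the variables into at most
$p\lfloor p/2\rfloor$ groups of size at most $\lfloor\log p\rfloor$. Give the
$i$th group a slope $\mu_i\in\mathbb{F}_p$, using no slope more than $p/2$
times, and a surjection from $\mathbb{F}_p$ onto its truth assignments. If the
$i$th element of the pool is $(x,y)$, the group receives the assignment
corresponding to $y-\mu_ix$.

Every assignment of the $r$ variables arises from some arrangement. To see this,
prescribe the value of $y-\mu_ix$ for each $i$. This prescribes a line of slope
$\mu_i$, and we need distinct points on these lines. A set of groups with $j$
different slopes has at most $jp/2$ members. Lines of different slopes share one
point, so the lines of these groups cover at least $jp-\binom j2\ge jp/2$
points. Hall's theorem gives the distinct points, and the rest of the pool can
be ordered arbitrarily.

By Lemma~\ref{le:tests}(c), each literal has a test that is silent exactly when
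the literal is false. Take three copies of the module. For each variable and
each ordered pair of distinct copies, form a nogood excluding that the variable
is true in the first copy and false in the second. For each clause
$l_1\vee l_2\vee l_3$, form a nogood excluding that $l_k$ is false in copy $k$
for all $k=1,2,3$. The nogoods are all avoided exactly when the copies encode
one and the same satisfying assignment. There are $3tp^2+1=O(r/\log r)$
evaluations, and the construction takes polynomial time.
\end{proof}

\paragraph{Distinguishing configurations:}
The next result is the lower half of Theorem~\ref{th:index}.

\begin{proposition}\label{pr:lower}
Let $2n\log n\le m\le2^{n/\log n}$. Then
$I^\oplus_t(n,m)\ge2^{-O(n)}\lambda^{\theta n}$. If $\oplus$ is not strictly
monotonic, then $I^\oplus_t(n,m)\ge2^{-O(n)}n^{\theta n}$.
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Put $q=\lceil\log m\rceil$ and $n'=n-2q-1$.
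Suppose that we have $g$ modules of length $s$, with $gts\le n'$, and at most
$m$ tests, such that different configurations have different sets of silent
tests. We show that the index can then reach $(s!)^{(t-1)g}$.

Add evaluations $c^*$ and $c_h^0,c_h^1$ for $h=1,\dots,q$, and pad to $n$
evaluations. Give each test $D$ its own code $(D_1,\dots,D_q)\in\{0,1\}^q$. Let
$\vphi_D$ be the statement that takes the values of $D$ on its module, gives
right value $1$ to $c_h^{1-D_h}$ for each $h$, and gives left value $1$ to
$c^*$. Let $\Gamma$ consist of these statements. Append to a configuration the
sequence
\[
 K_D=(\{c_1^{D_1}\},\dots,\{c_q^{D_q}\},\{c^*\}).
\]
For $D'\ne D$, one of the first $q$ levels of $K_D$ supports $\vphi_{D'}$ and
none of them opposes it. Since $D'$ is a test, the resulting model satisfies
$\vphi_{D'}$. These $q$ levels are indifferent to $\vphi_D$, and $\{c^*\}$
opposes it. Thus $K_D$ is a completion exactly when $D$ is not silent. Different
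configurations therefore have different sets of completions, as claimed.

For the first bound take $s=\lfloor\log(m/n)\rfloor\ge\lambda/3$ and
$g=\lfloor n'/(ts)\rfloor$, with all the tests of Lemma~\ref{le:tests}(a). There
are $g(t-1)2^s\le m$ of them, and the silent ones determine every initial
segment of every pool.

For the second bound take $g=1$ and $s=\lfloor n'/t\rfloor=\Theta(n)$. Number
each pool from $0$ to $s-1$. For each pool, position and binary digit, use
Lemma~\ref{le:tests}(c) to test that digit of the element in that position.
There are $(t-1)s\lceil\log s\rceil\le2n\log n\le m$ tests, and the silent ones
determine the arrangement.

In both cases $gts=n-O(n/\log n)$ and $s\le n$. Hence
\[
 (s!)^{(t-1)g}\ge(s/e)^{\theta gts}\ge2^{-O(n)}s^{\theta n},
\]
which gives the two bounds.
\end{proof}

\section{Inference by Tie Sets}
\label{sec:upper}

In this section $t\ge2$, and $\Gamma$ is a set of at most $m$ statements.

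\subsection{Safe Models and Their Tie Sets}

\begin{definition}
A model $H\in\calC(t)$ is \emph{safe} if it satisfies the non-strict version of
every statement in $\Gamma$. Its \emph{tie set} $\Tie(H)$ consists of the
statements of $\Gamma$ to which all its levels are indifferent, and its
\emph{state} is $(\sigma(H),\Tie(H))$. We write $\tau(\Gamma)$ for the number of
different tie sets of safe models.
\end{definition}

\begin{lemma}\label{le:states}
A model $H\in\calC(t)$ satisfies $\Gamma$ if and only if it is safe and
$\Tie(H)$ contains no strict statement. Let $H'\in\calC(t)$ be obtained by
appending a level $L$ to $H$. Then $H'$ is safe if and only if $H$ is safe and
$L$ opposes no member of $\Tie(H)$. Also, $\Tie(H')$ consists of the members of
$\Tie(H)$ to which $L$ is indifferent.
\end{lemma}

\begin{proof}
A statement outside $\Tie(H)$ is decided by a level of $H$, regardless of its
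strictness and of any later levels. A statement in $\Tie(H)$ is satisfied by $H$
exactly when it is non-strict, and in $H'$ it is decided by $L$ unless $L$ is
indifferent to it.
\end{proof}

\begin{lemma}\label{le:general}
For every operation, $\tau(\Gamma)\le4^nn^{\theta n}$, and the index of $\Gamma$
is at most $2^n\tau(\Gamma)+1$.
\end{lemma}

\begin{proof}
Call the levels of $H$, together with the singletons $\{c\}$ for
$c\notin\sigma(H)$, the \emph{blocks} of $H$. They partition $\calC$, and there
are at least $n/t$ of them. The partition is specified by a set of
representatives, one per block, and by naming the representative of each of the
at most $\theta n$ other evaluations. So there are at most $2^nn^{\theta n}$
such partitions. The partition and $\sigma(H)$ determine $\Tie(H)$, which gives
the first bound. By Lemma~\ref{le:states}, safe models with the same state have
the same completions, and unsafe models have none. This gives the second.
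\end{proof}

\subsection{An Algorithm for Consistency and Deduction}

As in the search of~\cite{GWO}, the algorithm appends levels that oppose no tied
statement. It expands each state only once.

\subsubsection*{The Algorithm}

\begin{tabbing}
\quad\=\quad\=\quad\=\kill
Function $\textit{State-search}(\Gamma,\calC,t)$\\
$V\leftarrow\{(\emptyset,\Gamma)\}$\\
\textbf{while} some $(U,T)\in V$ is unmarked \textbf{do}\\
\>mark $(U,T)$\\
\>\textbf{if} $T$ contains no strict statement \textbf{then return} consistent\\
\>\textbf{for} each $L\subseteq\calC-U$ with $1\le|L|\le t$ that opposes no member of $T$ \textbf{do}\\
\>\>$T'\leftarrow\{\vphi\in T: L\text{ is indifferent to }\vphi\}$\\
\>\>add $(U\cup L,T')$ to $V$ if it is not already there\\
\textbf{return} inconsistent
\end{tabbing}

\subsubsection*{Properties of the Algorithm}

\begin{proposition}\label{pr:algorithm}
State-search decides whether $\Gamma$ has a model in $\calC(t)$, in time
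$4^n\tau(\Gamma)$ times a polynomial in the input length.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:states} and induction on the number of levels, the pairs
reachable from $(\emptyset,\Gamma)$ are exactly the states of safe models. The
same lemma then gives correctness. There are at most $2^n\tau(\Gamma)$ states,
and at most $2^n$ sets $L$ are tried for each. Each trial takes polynomial time
if $V$ is kept in a balanced search tree and the values in a level are combined
along a balanced binary tree.
\end{proof}

\subsection{Counting Tie Sets for Strictly Monotonic Operations}

The following bound is the core of the paper.

\begin{proposition}\label{pr:count}
If $\oplus$ is strictly monotonic, then
$\tau(\Gamma)\le2^{13n}(t^4\lambda)^{\theta n}$.
\end{proposition}

The idea is to give each tie set a short description. Suppose that a decoder
knows a piece of some level. If there are few plausible ways to extend the
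piece, we can cheaply tell the decoder how it continues. If there are many
well-scattered ways, the decoder does not need the true one, and uses their
median effect on each statement instead. A small sample of tied statements,
supplied in advance, makes the medians reliable.

The underlying split between a small cover and a scattered family is that of the
sunflower lemma, in the spread form used in~\cite{ALWZ,FKNP}. Bounding a
dimension by sampling coordinates is modelled on an argument of Katz and
Trevisan~\cite{KT} for locally decodable codes. We use no theorem from these
papers. The decoder serves only for counting, and is never run by the algorithm.

\paragraph{Additive notation:}
Assume that $\oplus$ is strictly monotonic. Then $x\le y$ if and only if
$x\oplus z\le y\oplus z$. So $(\mathbb{Q}^+,\oplus)$ is cancellative, and embeds
in its abelian group $\mathbb{G}$ of formal differences, which we write
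additively. Put $x-y\le x'-y'$ when $x\oplus y'\le x'\oplus y$. This is a
well-defined total order on $\mathbb{G}$ that is compatible with addition and
extends the order of $\mathbb{Q}^+$. In particular, $\mathbb{G}$ is
torsion-free.

For a statement $\vphi$ put $d_\vphi(c)=c(\beta_\vphi)-c(\alpha_\vphi)$, the
difference being taken in $\mathbb{G}$. Extend $d_\vphi$ to a homomorphism
$\mathbb{Z}^\calC\to\mathbb{G}$, and identify subsets of $\calC$ with their
indicator vectors. Then $L$ supports, is indifferent to, or opposes $\vphi$
according as $d_\vphi(L)$ is positive, zero or negative.

\paragraph{Bundles and medians:}
Fix a safe model $H$, with blocks as in the proof of Lemma~\ref{le:general}. Put
\[
 T=\Tie(H),\qquad \kappa=16t^3\lambda,\qquad N=\kappa^t .
\]

\begin{definition}
A \emph{bundle} is a list $\calP$ of $N$ subsets of $\calC$, each of size less
than $t$, such that for every $j\ge1$ and any $j$ distinct blocks, at most
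$(2t/\kappa)^jN$ entries meet all $j$ blocks. Entries may be empty or repeated.
\end{definition}

For any list $\calP$ of $N$ subsets, let $\med_\vphi(\calP)$ be the $(N/2)$th
smallest of the values $d_\vphi(P)$ over its entries $P$. At least half of the
values are at least this median, and at least half are at most it. We say that
$\vphi$ \emph{annihilates} a tuple $(\calP_1,\dots,\calP_k)$ of such lists if
$\sum_id_\vphi(P_i)=0$ for every choice of entries $P_i$ of $\calP_i$. It
\emph{balances} the tuple if $\sum_i\med_\vphi(\calP_i)=0$. Each median is the
value of some entry, so annihilating implies balancing.

Let $R$ be the union of a random set of blocks, each chosen independently with
probability $1/\lambda$. Thus $\mathbb{E}|R|=n/\lambda$.

\begin{lemma}\label{le:sample}
Fix any $N'\ge N/2$ entries of a bundle. With probability at least $1-1/(2t)$,
one of them is a subset of $R$.
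\end{lemma}

\begin{proof}
Let $J(P)$ be the set of blocks that $P$ meets. Let $X_P=\lambda^{|J(P)|}$ if
$P\subseteq R$, and $X_P=0$ otherwise. Let $X$ be the sum of the $X_P$ over the
given entries. Then $\mathbb{E}X=N'$, and
$\operatorname{Cov}(X_P,X_{P'})=\lambda^{|J(P)\cap J(P')|}-1$. Fix $P$, and
group the entries $P'$ by the set $J=J(P)\cap J(P')$. Those with $J=\emptyset$
contribute nothing, so
\[
 \sum_{P'}\operatorname{Cov}(X_P,X_{P'})
 \le N\sum_{\emptyset\ne J\subseteq J(P)}\Bigl(\frac{2t\lambda}{\kappa}\Bigr)^{|J|}
 \le N\Bigl(\Bigl(1+\frac1{8t^2}\Bigr)^t-1\Bigr)\le\frac N{4t}.
\]
Hence $\operatorname{Var}X\le N'N/(4t)$. Chebyshev's inequality gives
$\Pr[X=0]\le N/(4tN')\le1/(2t)$.
\end{proof}

\begin{lemma}\label{le:base}
There is a set $B\subseteq T$ with $|B|\le2n/\lambda$ such that the following
holds. If a tuple of at most $t$ bundles is annihilated by every member of $B$,
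then it is balanced by every member of $T$.
\end{lemma}

\begin{proof}
Choose $\vphi_1,\vphi_2,\ldots\in T$ for as long as possible, subject to this
condition: for each $j$ there is a tuple of at most $t$ bundles that is
annihilated by $\vphi_1,\dots,\vphi_{j-1}$ and is not balanced by $\vphi_j$. The
chosen statements are distinct, so the process stops, say with
$B=\{\vphi_1,\dots,\vphi_b\}$. This set has the stated property, and it remains
to bound $b$.

Let $(\calP_1,\dots,\calP_k)$ be the tuple for $\vphi_j$. If
$\sum_i\med_{\vphi_j}(\calP_i)>0$, retain in each $\calP_i$ the entries whose
value under $d_{\vphi_j}$ is at least the median. If the sum is negative, retain
those whose value is at most the median. Call $j$ \emph{successful} if each
$\calP_i$ has a retained entry $P_i\subseteq R$. By Lemma~\ref{le:sample} and a
union bound, this has probability at least $1/2$. For successful $j$, the vector
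$y_j=P_1+\dots+P_k\in\mathbb{Z}^\calC$ is zero outside $R$, and
\[
 d_{\vphi_j}(y_j)\ne0,\qquad d_{\vphi_h}(y_j)=0\quad\text{for all }h<j.
\]

These vectors are linearly independent. Otherwise there is a relation
$\sum_jw_jy_j=0$ with integer coefficients, not all zero. Let $h$ be the least
index with $w_h\ne0$. Applying $d_{\vphi_h}$ gives $w_hd_{\vphi_h}(y_h)=0$,
which is impossible in a torsion-free group. So at most $|R|$ indices are
successful. Taking expectations gives $b/2\le n/\lambda$.
\end{proof}

\paragraph{The decoder:}
The decoder knows the structure, $\Gamma$, $t$ and the set $B$ of
Lemma~\ref{le:base}. It learns more about $H$ only by asking yes/no questions.
It maintains three things:
\begin{itemize}
\item a set $S\subseteq\Gamma$, initially $\Gamma$;
\item a partition of $\calC$ into \emph{parts}, initially the singletons;
\item for each current part $G$ a list $\calP_G$, initially empty.
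\end{itemize}
An entry of $\calP_G$ is a set of parts that were current when the entry was
added. It is not altered by later changes to the partition. When we take
medians, or speak of bundles or annihilation, an entry stands for the union of
its parts.

A set $L\subseteq\calC$ is \emph{admissible} if $|L|\le t$, $d_\vphi(L)=0$ for
all $\vphi\in B$, and $d_\vphi(L)\ge0$ for all $\vphi\in S$. A set $F$ of fewer
than $t$ parts is \emph{saturated for $G$} if it is a subset of
$\kappa^{t-|F|}$ entries of $\calP_G$. The part $G$ is \emph{complete} if
$\emptyset$ is saturated for it, that is, if $\calP_G$ has $N$ entries. For
complete $G$ put
\[
 z_\vphi(G)=d_\vphi(G)+\med_\vphi(\calP_G).
\]
The decoder applies the following two rules until neither applies, and then
outputs $S$. It resolves all choices by a fixed order that does not depend on
$H$.

\medskip\noindent\textbf{Extend.}
Choose a current part $G$ and a possibly empty set $E$ of other current parts,
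such that $G\cup\bigcup E$ is admissible and no subset of $E$ is saturated for
$G$. Append $E$ to $\calP_G$, even if it occurs there already. Then proceed as
follows.
\begin{enumerate}
\item For each non-empty $F\subseteq E$ that has just become saturated for $G$,
ask the \emph{merge question for $G$}: do $G$ and all the members of $F$ lie in
one block? At the first answer yes, replace these parts by their union, give the
new part an empty list, and end this application of the rule.
\item If no answer was yes and $G$ has just become complete, ask the
\emph{median question for $G$}: is $z_\vphi(G)=0$ for all $\vphi\in T$? If so,
delete from $S$ every $\vphi$ with $z_\vphi(G)\ne0$.
\end{enumerate}

\noindent\textbf{Filter.}
Choose at most $t$ complete current parts whose tuple of lists is annihilated by
every member of $B$, and a statement $\vphi\in S$ that does not balance this
tuple. Delete $\vphi$ from $S$.

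\begin{lemma}\label{le:decoder}
The decoder terminates, and its output is $T$.
\end{lemma}

\begin{proof}
There are fewer than $n$ merges, no list grows beyond $N$ entries, and Filter
shrinks $S$. So the decoder terminates.

We first show that the list of a complete part is a bundle. Every part lies
inside a block. Since parts only merge, at most $2t-1$ different parts ever
exist inside a given block. Entries have unions of size less than $t$, so it is
enough to consider $j<t$ blocks. An entry that meets all $j$ of them contains a
set $F$ of $j$ parts, one from each, and there are at most $(2t)^j$ such sets.
Each $F$ is a subset of at most $\kappa^{t-j}$ entries, because Extend never
adds a superset of a saturated set. This gives at most $(2t/\kappa)^jN$ entries,
as required.

By Lemma~\ref{le:base}, it follows that Filter deletes no member of $T$. Nor
does a median question, so $T\subseteq S$ throughout. Also, since $S$ only
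shrinks, admissible sets remain admissible. So $G\cup P$ is admissible for every
entry $P$ of $\calP_G$. This union is disjoint, and hence
\begin{equation}\label{eq:nonneg}
 z_\vphi(G)\ge0\qquad\text{for all complete $G$ and all $\vphi\in S$.}
\end{equation}

Suppose that $S\ne T$ at termination. Let $L$ be the first level of $H$ that is
not indifferent to every member of $S$. Since $H$ is safe, $d_\vphi(L)\ge0$ for
all $\vphi\in S$. Since $B\subseteq T$, we have $d_\vphi(L)=0$ for all
$\vphi\in B$. Thus $L$ is admissible. It is a disjoint union of current parts
$G_1,\dots,G_k$, with $k\le t$.

We claim that each $G_i$ is complete. Extend does not apply to $G_i$ and
$E=\{G_h:h\ne i\}$, so some $F\subseteq E$ is saturated for $G_i$. As $G_i$ is
still a current part, no merge question for it was answered yes. If $F$ were
non-empty, the merge question about $F$ would therefore have been asked when $F$
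became saturated, and its answer would have been yes. So $F=\emptyset$, which
proves the claim. It also follows that the median question was asked for each
$G_i$.

Let $\vphi\in B$. Every entry $P$ of $\calP_{G_i}$ has
$d_\vphi(P)=-d_\vphi(G_i)$, and these values sum over $i$ to $-d_\vphi(L)=0$. So
every member of $B$ annihilates $(\calP_{G_1},\dots,\calP_{G_k})$. Filter does
not apply, so every member of $S$ balances this tuple. This means that
\begin{equation}\label{eq:sum}
 d_\vphi(L)=\sum_{i=1}^kz_\vphi(G_i)\qquad\text{for all $\vphi\in S$.}
\end{equation}
For $\vphi\in T$ the left side is zero, so by~\eqref{eq:nonneg} every term on
the right is zero. All $k$ median questions were therefore answered yes. Hence
$z_\vphi(G_i)=0$ for all $i$ and all $\vphi\in S$. Now~\eqref{eq:sum} shows that
$L$ is indifferent to every member of $S$, contrary to its choice.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:count}]
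By Lemma~\ref{le:decoder}, the tie set of a safe model is determined by $B$ and
the answers to the decoder's questions. We count the possibilities for each.

Since $2^\lambda\ge m/n$, the number of choices of $B$ is at most
\[
 \sum_{j\le2n/\lambda}\binom mj
 \le2^{2n}\sum_{j=0}^m\binom mj2^{-\lambda j}
 =4^n(1+2^{-\lambda})^m\le(4e)^n .
\]

Next fix a part $G$ and $1\le f<t$. Its list has at most $\kappa^t$ entries,
each with at most $t^f$ subsets of size $f$. A saturated set of size $f$ is a
subset of $\kappa^{t-f}$ entries. So at most $(t\kappa)^f$ merge questions for
$G$ have $|F|=f$.

Fewer than $2n$ parts are ever created. List them in order of creation,
beginning with the singletons in a fixed order, and make a record for each part
$G$ as follows.
\begin{itemize}
\item If a merge question for $G$ is answered yes, record $f_G=|F|$ and the
position of this question among the merge questions for $G$ of that size. In
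this case no median question is asked for $G$.
\item Otherwise record $f_G=0$, and one bit saying whether a median question for
$G$ is asked and answered yes.
\end{itemize}
Pad the sequence to length $2n$ with records of the second kind. Given $B$ and
the records, one can replay the decoder and supply every answer.

The merge recorded for $G$ lowers the number of parts by $f_G$. At least $n/t$
parts remain at the end, so $\sum_Gf_G\le\theta n$. There are at most
$\binom{3n}n\le8^n$ choices for the sequence of numbers $f_G$. Given that
sequence, there are at most $4^n$ choices for the bits, and at most
$\prod_G(t\kappa)^{f_G}\le(t\kappa)^{\theta n}$ choices for the positions.
Therefore
\[
 \tau(\Gamma)\le(4e)^n\,32^n\,(16t^4\lambda)^{\theta n}
 \le2^{13n}(t^4\lambda)^{\theta n}.\qedhere
\]
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{th:main}(i) and Theorem~\ref{th:index}]
To decide whether $\Gamma\entails\vphi$, run State-search on
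$\Gamma\cup\{\neg\vphi\}$. Propositions~\ref{pr:algorithm} and~\ref{pr:count}
give the running time in Theorem~\ref{th:main}(i). The upper bounds in
Theorem~\ref{th:index} follow from Lemma~\ref{le:general} and
Proposition~\ref{pr:count}. The lower bounds are Proposition~\ref{pr:lower}.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:discussion}

The coNP-completeness theorem of~\cite{WGO} treats all operations alike. The
results above separate them into two classes. With fixed $t\ge2$ and, say, $n^2$
statements, the worst-case index is $2^{(1-1/t)n\log\log n\pm O(n)}$ for every
strictly monotonic operation, and $2^{(1-1/t)n\log n\pm O(n)}$ for every other
one. Strict monotonicity was used in~\cite{GWO} as a sufficient condition for
pruning. It turns out to be exactly the condition under which the models of such
inputs always have a level-by-level deterministic automaton of size $n^{o(n)}$.

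If State-search is run without its early exit, it constructs such an automaton.
The transitions are acyclic, and the models of $\Gamma$ correspond one-to-one to
the paths from the initial state to states with no tied strict statement. So,
for a strictly monotonic operation, the time bound of Theorem~\ref{th:main}(i)
also suffices to produce a countermodel, to count the models of $\Gamma$, or to
find the proportion of them that satisfy a query.

Three questions remain. First, the factor $t^4$ means that our bound gives
nothing new for unrestricted levels, where $t=n$. We do not know whether
$\tau(\Gamma)\le\lambda^{O(n)}$ holds uniformly in $t$ for strictly monotonic
operations. Second, the algorithm uses exponential space, and it would be useful
to obtain a similar running time in polynomial space.

Third, an algorithm that does not represent all the models might be faster than
the index suggests. Theorem~\ref{th:main}(ii) shows what this would involve. For
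example, a $2^{O(n)}$ algorithm for $\max$ and $t=2$ would decide 3-SAT in time
$2^{O(r/\log r)}$. Reductions of this kind have usually been turned into time
lower bounds by means of the Exponential Time Hypothesis. In view of its recently
announced refutations (see~\cite{SH}), we draw no such conclusion.

\end{document}
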